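\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\makeatletter
\def\@biblabel#1{#1.}
\makeatother

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\DL}{{_a^C D}^{\alpha}_x}
\newcommand{\DR}{{_x^C D}^{\alpha}_b}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{A Sign Rule for Caputo Derivatives and Regular Boundary Conditions
for the Caputo-Only Euler--Lagrange Equation of a Scalar Convex Lagrangian}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Caputo derivatives are preferred in applications because they are expected to
go together with ordinary initial and boundary values. For this reason Lazo and
Torres introduced an Euler--Lagrange equation containing only Caputo derivatives.
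However, its solutions with fixed end values are in general not minimizers,
and they obey no comparison principle. In this work we show, for every order
$0<\alpha<1$, that ordinary data nevertheless determine the solution when the
unknown is scalar and the Lagrangian is convex in position and velocity jointly.
For nondegenerate $C^1$ Lagrangians of this kind, the Dirichlet problem has at
most one solution, and exactly one under standard power growth. For $C^2$
Lagrangians with the strict Legendre condition, the initial position and
fractional velocity also determine the solution. The main tool is a sign rule,
obtained from total positivity, that replaces the Leibniz formula. We also show
that Dirichlet uniqueness can fail for convex systems of two unknowns, that
initial-value uniqueness can fail without convexity, and that a positive analytic
memory kernel can have both uniqueness properties only if it is completely monotone.
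\end{abstract}


\section{Introduction}

Derivatives of non-integer order go back to the first years of the differential
calculus, and today they are a standard way to model memory \cite{Kilbas,Diethelm}.
They entered the calculus of variations through Riewe's treatment of friction
\cite{Riewe}, which was followed by a large theory of fractional Euler--Lagrange
equations \cite{Agrawal,MT}. These equations usually contain a Riemann--Liouville
derivative, even if the Lagrangian depends on a Caputo derivative alone,
and their solutions tend to be singular at an end point.

By means of a fractional DuBois--Reymond lemma, Lazo and Torres \cite{LT} showed that
$C^1$ extremizers of $\int_a^b L(x,y,\DL y)\,dx$, with $L=L(x,y,v)$ of class $C^2$
and $0<\alpha<1$, satisfy
\begin{equation}
\label{EL}
L_y\left(x,y,\DL y\right)+\DR\, L_v\left(x,y,\DL y\right)=0 .
\end{equation}
They proposed \eqref{EL} as the better equation for physics, because equations
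with only Caputo derivatives take regular initial and boundary conditions.
They did not ask whether such conditions determine a solution of \eqref{EL}.
That is the question studied here.

For $\alpha=1$ and convex $L$, uniqueness is a consequence of the Leibniz formula.
Let $y$ be the difference of two solutions, and $p$ the difference of their momenta
$L_v$. Convexity gives $(yp)'\ge 0$, so $yp$ cannot vanish at both ends unless
it is identically zero. For $\alpha<1$, convexity still gives
\begin{equation}
\label{W}
W:=p\;\DL y-y\;\DR p\ \ge\ 0 ,
\end{equation}
but $W$ is not the derivative of $yp$, and its integral is not determined by the
end values. One cannot appeal to the convexity of the action either. Indeed,
the extremizers of \cite{LT} satisfy the additional condition $L_v=0$ at $x=b$,
which most solutions of \eqref{EL} violate (Remark~\ref{rem:min}). Finally,
two solutions with ordered end values may cross (Theorem~\ref{thm:cross}).

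Since \cite{LT}, the fundamental lemma and the necessary conditions have been
refined in \cite{BI,BF,YYM}. Minimizers and weak solutions have been obtained by
the direct method \cite{Bourdin,BOT}. They belong to the variational problem,
and not to the Dirichlet problem for \eqref{EL}. Linear equations with left and
right derivatives have been reduced to integral equations \cite{AS,Klimek},
and a nonlinear oscillator with natural boundary conditions is treated in \cite{GKT}.
The result closest in spirit to ours is due to Cong and Tuan \cite{CT}: solutions
of the one-sided Lipschitz equation $\DL y=f(x,y)$ cannot meet in dimension one,
but can meet in higher dimensions. We know of no earlier uniqueness theorem for
\eqref{EL}, with Dirichlet or with initial data, that covers general convex
Lagrangians on intervals of any length.

In the present work we show that the conclusion of the Leibniz argument survives.
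If \eqref{W} holds for two real functions with continuous Caputo derivatives,
and $W$ does not vanish identically near either end point, then
\[
y(a)p(a)\ge 0\quad\Longrightarrow\quad y(b)p(b)>0
\]
(Theorem~\ref{thm:sign}). For a scalar unknown, a Lagrangian convex in $(y,v)$,
and every $0<\alpha<1$, this leads to the following results. The Dirichlet problem
for \eqref{EL} has at most one solution if $L$ is $C^1$ in $(y,v)$ and nondegenerate,
for example strictly convex (Theorem~\ref{thm:uniq}). If $L$ also has standard growth
of some order $q>1$, then the solution exists and depends continuously on the data
(Theorem~\ref{thm:exist}). No relation between $\alpha$ and $q$ is needed.
If $L$ is $C^2$ in $(y,v)$ and $L_{vv}>0$, then $y(a)$ and $\DL y(a)$ determine
the solution (Theorem~\ref{thm:cauchy}). In this case the equation is deterministic,
although its right derivative looks into the future.

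The proof combines three known tools. We approximate the fractional kernel by sums
of exponentials, as in the diffusive representation \cite{Montseny}. We use the fact
that a cooperative tridiagonal system does not increase the number of sign changes
of a vector \cite{Schwarz,Smillie}. We also use Minty's parametrization of
monotone relations \cite{Minty}. The new observation is that the memory of $y$
and the anticipation of $p$ can be joined, end to end, into one cooperative
tridiagonal system, and that convexity gives the right signs at the junction.

The plan is the following. Section~\ref{sec:2} contains the definitions and
some classical lemmas. The sign rule is proved in Section~\ref{sec:3} and applied
to \eqref{EL} in Section~\ref{sec:4}. Section~\ref{sec:5} shows what fails
without our main hypotheses, and Section~\ref{sec:6} concludes.


\section{The Fractional Calculus}
\label{sec:2}

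Throughout, $0<\alpha<1$ and $a<b$. The letters $c$ and $C$, when they appear
in estimates, denote positive constants that may change from line to line. Let
\begin{equation}
\label{k}
k(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)}
=\frac{\sin\pi\alpha}{\pi}\int_0^\infty e^{-\lambda t}\lambda^{-\alpha}\,d\lambda ,
\qquad t>0 .
\end{equation}
The left and right Riemann--Liouville integrals of order $\alpha$ are
\[
J_+f(x)=\int_a^x k(x-s)f(s)\,ds,\qquad J_-f(x)=\int_x^b k(s-x)f(s)\,ds .
\]
Both are injective on $L_1([a,b])$ \cite{Kilbas,Diethelm}.

\begin{definition}[Caputo pairs]
\label{def:pair}
Two real functions $y,p$ on $[a,b]$ form a Caputo pair if there are
$v,u\in L_\infty([a,b])$ with
\begin{equation}
\label{pair}
y=y(a)+J_+v,\qquad p=p(b)-J_-u .
\end{equation}
We then write $\DL y=v$, $\DR p=-u$ and $W=pv+yu$.
\end{definition}

Thus $\DL y$ is the Riemann--Liouville derivative of $y-y(a)$, as in
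\cite{Kilbas,Diethelm}. For absolutely continuous functions this agrees
with the formulas used in \cite{LT}. The \emph{reflection}
\begin{equation}
\label{refl}
\hat y(x)=p(a+b-x),\qquad \hat p(x)=-y(a+b-x)
\end{equation}
gives again a Caputo pair, with $\hat v(x)=-u(a+b-x)$, $\hat u(x)=v(a+b-x)$
and $\hat W(x)=W(a+b-x)$.

We need a vector notation that allows other kernels. For $\kappa\in L_1([0,b-a])$, put
\[
\cS_\kappa(v,u)(x)=\left(-\int_x^b\kappa(s-x)u(s)\,ds,\ \int_a^x\kappa(x-s)v(s)\,ds\right),
\qquad \cS=\cS_k .
\]
By Fubini's theorem, $\cS_\kappa$ is skew-symmetric for
$\langle f,g\rangle=\int_a^b f\cdot g\,dx$. It is bounded on $L_2$.
By the Arzel\`a--Ascoli theorem it is compact from $L_\infty$ to $C([a,b];\R^2)$,
and there its norm is at most $2\|\kappa\|_{L_1}$. With
\[
w=(p,y),\qquad g=(v,u),\qquad w_0=(p(b),y(a)),
\]
the relations \eqref{pair} read $w=w_0+\cS g$, and $W=w\cdot g$. Consequently,
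\begin{equation}
\label{energy}
\int_a^b W\,dx=p(b)\int_a^b v\,dx+y(a)\int_a^b u\,dx .
\end{equation}

The following four lemmas are classical. We include their short proofs.

\begin{lemma}
\label{lem:volterra}
Let $\kappa\in L_1$, $v\in L_\infty$ and $y(x)=\int_a^x\kappa(x-s)v(s)\,ds$.
If $|v|\le C|y|$ almost everywhere in $[a,d]$, then $y=0$ in $[a,d]$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $C\int_0^\delta|\kappa|<1$. Taking the maximum of $|y|$
shows that $y$ vanishes on successive intervals of length $\delta$.
\end{proof}

\begin{lemma}[Antilocality --- cf. \cite{Riesz}]
\label{lem:anti}
Let $u,v\in L_1([a,b])$, $y_0,p_0\in\R$ and $a\le d<e\le b$. If $v$ and
$y_0+J_+v$ vanish almost everywhere in $]d,e[$, then $y_0=0$ and $v=0$ in $]a,e[$.
If $u$ and $p_0-J_-u$ vanish almost everywhere in $]d,e[$, then $p_0=0$
and $u=0$ in $]d,b[$.
\end{lemma}

\begin{proof}
The function $z\mapsto y_0+\int_a^d k(z-s)v(s)\,ds$ is analytic for $z>d$ and
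vanishes in $]d,e[$. Hence it vanishes for all $z>d$. Letting $z\to\infty$ gives $y_0=0$.
No binomial coefficient $\binom{\alpha-1}{j}$ is zero, so the expansion at infinity
gives $\int_a^d s^jv(s)\,ds=0$ for all $j\ge0$. Thus $v=0$ in $]a,d[$.
The second statement follows by reflection.
\end{proof}

For a real vector $X$, let $\var X$ be the number of sign changes in the sequence
of its nonzero entries.

\begin{lemma}[Variation diminishing --- see \cite{Schwarz,Smillie}]
\label{lem:var}
Let $T(x)$ be a bounded measurable tridiagonal matrix whose off-diagonal entries
are nonnegative. If $X'=T(x)X$ in $[a,b]$, then $\var X(b)\le\var X(a)$.
\end{lemma}

\begin{proof}
Consider the set of matrices $U$ such that $\var UX\le\var X$ for all $X$.
It is closed under products. It is closed under limits, because $\var$ is lower
semicontinuous. It contains the positive diagonal matrices. It also contains the
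matrices that add to one entry a nonnegative multiple of a neighbouring entry.
Indeed, inserting the new entry between these two does not change $\var$,
and deleting the old entry cannot increase it. By the Lie product formula, the set contains
$e^{tT}$ for $t\ge0$ and constant $T$ of the stated form. The general case follows
by approximating $T$ in $L_1$ with step functions of the same form.
\end{proof}

\begin{lemma}[Jacobi matrices --- see \cite{Szego}]
\label{lem:jacobi}
Let
\begin{equation}
\label{expsum}
\kappa(t)=\sum_{j=1}^n m_je^{-\lambda_jt},\qquad n\ge2,\quad m_j>0,\quad
0=\lambda_1<\dots<\lambda_n ,
\end{equation}
and $m=\sum m_j$. There are a symmetric tridiagonal $n\times n$ matrix $Q$,
with $Q_{j,j+1}>0$, and a vector $\varphi$ with positive entries, such that
$\varphi_1=1$, $Q\varphi=0$ and $\kappa(t)=m\,(e^{tQ})_{11}$.
\end{lemma}

\begin{proof}
Let $\pi_0=1,\pi_1,\dots,\pi_{n-1}$ be the orthonormal polynomials, with positive
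leading coefficients, of the probability measure with mass $m_j/m$ at $-\lambda_j$.
Let $Q$ be the matrix, in this basis, of multiplication by the variable.
The three-term recurrence shows that $Q$ has the stated form, and
$(e^{tQ})_{11}=\kappa(t)/m$. Put $\varphi_j=\pi_{j-1}(0)$. Since $0$ is an atom
of the measure, $Q\varphi=0$. The zeros of these polynomials lie in
$]-\lambda_n,0[$, so $\varphi_j>0$.
\end{proof}


\section{The Fractional Sign Rule}
\label{sec:3}

We begin with the linear system
\begin{equation}
\label{lin}
w=w_0+\cS_\kappa(Mw),\qquad w=(p,y)\in C([a,b];\R^2),
\end{equation}
where $w_0\in\R^2$ and $M(x)$ is a bounded measurable $2\times2$ matrix.
Necessarily $w_0=(p(b),y(a))$. We call $M$ \emph{accretive} if
$\xi\cdot M(x)\xi\ge0$ for all $\xi\in\R^2$ and almost all $x$.
The reflection \eqref{refl} turns a system with an accretive matrix into another one.

\begin{lemma}
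\label{lem:solv}
If $\kappa\in L_1$ and $M$ or $-M$ is accretive, then $I-\cS_\kappa M$
is invertible on $C([a,b];\R^2)$.
\end{lemma}

\begin{proof}
By the Fredholm alternative it suffices to prove injectivity. If $w=\cS_\kappa Mw$,
then $\langle w,Mw\rangle=0$ by skew-symmetry. The symmetric part of $M$ is
semidefinite, so it annihilates $w$ almost everywhere. Hence $Mw=(\rho y,-\rho p)$,
where $\rho=(M_{12}-M_{21})/2$. Lemma~\ref{lem:volterra} and its reflection give $y=p=0$.
\end{proof}

The next lemma contains the main idea of the paper.

\begin{lemma}
\label{lem:chain}
Let $M$ be accretive, and let $w=(p,y)$ solve \eqref{lin} with $\kappa=k$.
\begin{enumerate}
\item[\rm(i)] If $y(b)p(b)<0$, then $y(a)\neq0$ and $y(a)p(a)\le0$.
\item[\rm(ii)] If $y(a)=0$, then $p(a)p(b)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first consider \eqref{lin} with a kernel of the form \eqref{expsum}.
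Let $(v,u)=Mw$, let $e_1$ be the first coordinate vector of $\R^n$,
and define $Z,P:[a,b]\to\R^n$ by
\[
Z'=QZ+mv\,e_1,\quad Z(a)=y(a)\varphi;\qquad
P'=-QP+mu\,e_1,\quad P(b)=p(b)\varphi .
\]
Variation of constants and Lemma~\ref{lem:jacobi} give $Z_1=y$ and $P_1=p$.
Therefore
\[
v=M_{11}P_1+M_{12}Z_1,\qquad u=M_{21}P_1+M_{22}Z_1 .
\]
It follows that the vector
\[
X=\left(Z_n,\dots,Z_2,\,Z_1,\,P_1,\,-P_2,\,P_3,\dots,(-1)^{n-1}P_n\right)
\]
solves a homogeneous tridiagonal system. In each half the off-diagonal entries
are the positive numbers $Q_{j,j+1}$, because the alternating signs compensate
for the sign of $-Q$. The two entries that join the halves are $mM_{11}$ and
$mM_{22}$, which are nonnegative. By Lemma~\ref{lem:var},
\begin{equation}
\label{varineq}
\var X(b)\le\var X(a).
\end{equation}

Suppose $p(b)\ne0$. Since $\varphi$ is positive, the last $n$ entries of $X(b)$
alternate in sign. Thus $\var X(b)\ge n-1$, and $\var X(b)\ge n$ if $y(b)p(b)<0$.
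On the other hand, the first $n$ entries of $X(a)$ are positive multiples of $y(a)$, so
\[
\var X(a)=\var\left(y(a),\,p(a),\,-P_2(a),\dots,(-1)^{n-1}P_n(a)\right).
\]
This sequence has $n+1$ terms. It has $n$ sign changes only if $y(a)p(a)<0$,
and it has at most $n-2$ if $y(a)=p(a)=0$. From \eqref{varineq} we obtain
\begin{equation}
\label{disc}
y(b)p(b)<0\ \Rightarrow\ y(a)p(a)<0;\qquad\quad
y(a)=0,\ p(b)\ne0\ \Rightarrow\ p(a)\neq0 .
\end{equation}
In the second case, replace $M$ by $\tau M$, $0\le\tau\le1$, keeping $w_0$ fixed.
By Lemma~\ref{lem:solv}, $p(a)$ depends continuously on $\tau$. It never vanishes,
and it equals $p(b)$ for $\tau=0$. Hence $p(a)p(b)>0$.

By \eqref{k}, the kernel $k$ is the limit in $L_1([0,b-a])$ of kernels \eqref{expsum}:
truncate the integral, take Riemann sums, and add a small positive constant.
Then $\cS_\kappa M\to\cS M$ in norm, so the solutions of \eqref{lin} with a fixed
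$w_0=(p(b),y(a))$ converge uniformly. Both statements follow in the limit.
\end{proof}

We now remove the linear structure and make the inequality strict.

\begin{theorem}[The sign rule]
\label{thm:sign}
Let $y,p$ be a Caputo pair such that
\[
W=p\;\DL y-y\;\DR p\ge0\quad\text{almost everywhere in }[a,b].
\]
Suppose that every neighbourhood of $a$, and every neighbourhood of $b$,
contains an open interval in which $W>0$ almost everywhere.
If $y(a)p(a)\ge0$, then $y(b)p(b)>0$.
\end{theorem}

\begin{proof}
\emph{Step 1. Approximation by linear systems.}
Put $h=w+g$. Then $|w-g|^2=|h|^2-4W\le|h|^2$. Define the matrix
\[
\Theta(x)=\frac{(w-g)\,h^{T}}{|h|^2}\quad\text{if }h(x)\ne0,\qquad
\Theta(x)=0\quad\text{if }h(x)=0 .
\]
We have $\Theta h=w-g$. The norm of $\Theta(x)$ is at most $1$, and it is less than $1$
where $W>0$. For $0<t<1$, let $M_t=(I+t\Theta)^{-1}(I-t\Theta)$. This matrix is bounded.
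The relation $\gamma=M_t\xi$ means $\xi-\gamma=t\Theta(\xi+\gamma)$, so
$4\,\xi\cdot\gamma=|\xi+\gamma|^2-|\xi-\gamma|^2\ge0$. Thus $M_t$ is accretive.

Let $w_t=(p_t,y_t)$ solve $w_t=w_0+\cS(M_tw_t)$, and put $g_t=M_tw_t$ and $h_t=w_t+g_t$.
We claim that $g_t\to g$ weakly in $L_2$ as $t\to1$. The function
$w_t-w=\cS(g_t-g)$ is orthogonal to $g_t-g$. Hence, in the norm of $L_2$,
\[
\|h_t-h\|=\|(w_t-g_t)-(w-g)\|=\|t\Theta h_t-\Theta h\|\le t\|h_t-h\|+(1-t)\|h\| ,
\]
and so $\|g_t-g\|\le\|h_t-h\|\le\|h\|$. Let $g^*=(v^*,u^*)$ be a weak limit
point of $g_t-g$, and let $w^*=\cS g^*$. Then
\[
w^*-g^*=\Theta(w^*+g^*),\qquad \|w^*-g^*\|=\|w^*+g^*\| .
\]
Therefore $w^*+g^*=0$, and then $w^*=g^*=0$, almost everywhere on the set where $W>0$.
This set contains, up to null sets, intervals arbitrarily close to $b$ and to $a$.
Lemma~\ref{lem:anti} gives $v^*=0$ and $u^*=0$, which proves the claim.

\emph{Step 2. A weak form of the rule.} We show that
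\begin{equation}
\label{weak}
y(b)p(b)<0\quad\Longrightarrow\quad y(a)\ne0\ \text{ and }\ y(a)p(a)\le0 .
\end{equation}
Extend $g$, $g_t$ and $M_t$ by zero to $[a-\delta,b+\delta]$. Extend $w$ and $w_t$
by the formulas $w_0+\cS g$ and $w_0+\cS g_t$ on this larger interval.
The extensions are continuous, and $w_t$ solves \eqref{lin} there, with
$y_t(a-\delta)=y(a)$ and $p_t(b+\delta)=p(b)$. Since $k$ is bounded on
$[\delta,\infty[$, Step~1 gives
\[
y_t(b+\delta)\to y(b+\delta),\qquad p_t(a-\delta)\to p(a-\delta).
\]
If $y(b)p(b)<0$, then $y_t(b+\delta)p(b)<0$ for each small $\delta$ and all $t$
close enough to $1$. Lemma~\ref{lem:chain}(i) yields $y(a)\ne0$ and
$y(a)p_t(a-\delta)\le0$. Let $t\to1$ and then $\delta\to0$.

\emph{Step 3. Strictness.} Suppose, for a contradiction, that
$y(a)p(a)\ge0\ge y(b)p(b)$. This assumption and the hypotheses on $W$ are invariant
under the reflection \eqref{refl} and under $(y,p)\mapsto(-y,-p)$.
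By \eqref{energy}, $y(a)$ and $p(b)$ are not both zero. So we may assume $p(b)>0$.

Take $d\in\,]a,b[$ with $p\ge p(b)/2$ in $[d,b]$. Put $f=W/(2p)$ and $\rho=u/p$ in $[d,b]$,
and $f=\rho=0$ elsewhere. Then $|\rho|\le\rho_0:=2\|u\|_\infty/p(b)$.
The equation $\eta=J_+(f-\rho\eta)$ is solved by its Neumann series, and $\eta=0$ in $[a,d]$.
The term of index $j\ge0$ of the series, evaluated at $b$, is bounded by
\[
\rho_0^{\,j}\int_d^b\frac{(b-s)^{(j+1)\alpha-1}}{\Gamma((j+1)\alpha)}f(s)\,ds .
\]
If $b-d$ is small, then the first term dominates, and $\eta(b)\ge\frac12J_+f(b)>0$.

Replace $y$ by $y-\eta$. This replaces $W$ by $W/2$ in $[d,b]$ and leaves it
unchanged elsewhere. It does not alter $p$ or $y(a)$, and now $y(b)p(b)<0$.
By \eqref{weak}, $y(a)\neq0$. We can therefore make the reflected modification near $a$.
It alters neither $y$ nor $p(b)$, preserves the hypotheses on $W$, and makes
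$y(a)p(a)>0$. This contradicts \eqref{weak}.
\end{proof}

\begin{remark}
A Rolle theorem follows. If $\DL y$ and $\DR p$ are continuous and the product $yp$
vanishes at $a$ and at $b$, then $p\,\DL y=y\,\DR p$ at some point of $]a,b[$.
Otherwise Theorem~\ref{thm:sign} would apply to $y,p$ or to $y,-p$.
\end{remark}


\section{The Euler--Lagrange Equation with Regular Data}
\label{sec:4}

Write $\nabla L=(L_y,L_v)$. We use the following hypotheses on
$L:[a,b]\times\R^2\to\R$.
\begin{enumerate}
\item[(L1)] \emph{Convexity.} $L$ and $\nabla L$ are continuous,
and $L$ is convex in $(y,v)$ for each $x$.
\item[(L2)] \emph{Nondegeneracy.} On each bounded set there is a constant $C$ such that
$\nabla L(x,y_1,v_1)=\nabla L(x,y_2,v_2)$ implies $|v_1-v_2|\le C|y_1-y_2|$.
\item[(L3)] \emph{Growth.} For some $q>1$,
\[
c|v|^q-C(1+|y|^q)\le L(x,y,v)\le C(1+|y|^q+|v|^q).
\]
\end{enumerate}
Given (L1), condition (L2) holds if $L$ is strictly convex in $(y,v)$. It also holds if
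$L=\Phi(x,v)+V(x,y)$ with $\Phi$ strictly convex in $v$, and if $L$ has continuous
second derivatives in $(y,v)$ with $L_{vv}>0$.

\begin{definition}
A solution of \eqref{EL} is a function $y=y(a)+J_+v$, with $v\in C([a,b])$,
whose momentum $p=L_v(x,y,v)$ satisfies $p=p(b)-J_-[L_y(\cdot,y,v)]$.
\end{definition}

We recall a property of differentiable convex functions. For $\xi_1,\xi_2\in\R^2$,
\begin{equation}
\label{mono}
\left(\nabla L(x,\xi_1)-\nabla L(x,\xi_2)\right)\cdot(\xi_1-\xi_2)\ge0,
\end{equation}
with equality only if $\nabla L(x,\xi_1)=\nabla L(x,\xi_2)$. Indeed, in case
of equality the supporting plane at $\xi_1$ also supports the graph at $\xi_2$.

\begin{theorem}[Uniqueness for the Dirichlet problem]
\label{thm:uniq}
Assume {\rm(L1)} and {\rm(L2)}. Let $y_1,y_2$ be distinct solutions of \eqref{EL},
with momenta $p_1,p_2$, such that $y_1(a)=y_2(a)$. Then
\[
\left(y_1(b)-y_2(b)\right)\left(p_1(b)-p_2(b)\right)>0 .
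\]
In particular, at most one solution has given values $y(a)$ and $y(b)$,
and at most one has given values $y(a)$ and $p(b)$.
\end{theorem}

\begin{proof}
The differences $y=y_1-y_2$ and $p=p_1-p_2$ form a Caputo pair with continuous $u,v$
and $y(a)=0$. By \eqref{mono}, $W\ge0$, and $p=u=0$ wherever $W=0$.

If $p(b)=0$, then $W\equiv0$ by \eqref{energy}. Hence $p=u=0$, and (L2) gives
$|v|\le C|y|$. By Lemma~\ref{lem:volterra}, $y\equiv0$, which is excluded.

So $p(b)\ne0$. Then $W$ does not vanish identically on any interval, for otherwise
$p=u=0$ there, and Lemma~\ref{lem:anti} would give $p(b)=0$. Since $W$ is continuous,
Theorem~\ref{thm:sign} applies and gives $y(b)p(b)>0$.
\end{proof}

The sign rule also provides the a priori bounds needed for existence.

\begin{theorem}[Well-posedness of the Dirichlet problem]
\label{thm:exist}
Assume {\rm(L1)--(L3)}. For all $y_a,y_b\in\R$, equation \eqref{EL} has exactly
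one solution with $y(a)=y_a$ and $y(b)=y_b$. The functions $y$ and $\DL y$ depend
continuously on $(y_a,y_b)$ in the uniform norm. The same holds if the value
$p(b)$ is prescribed instead of $y(b)$.
\end{theorem}

\begin{proof}
\emph{Step 1. Hamiltonian form.} By \eqref{mono} and (L2), $L_v$ is strictly
increasing in $v$. By (L3) it takes all real values. So $p=L_v(x,y,v)$ has a unique
solution $v=F(x,y,p)$, and $F$ is continuous. Put $G=L_y(x,y,F)$.
The solutions of \eqref{EL} correspond to the Caputo pairs with $(v,u)=(F,G)$.
With $q'=q/(q-1)$, we have
\begin{gather}
\label{FG}
|F|\le C\left(1+|y|+|p|^{1/(q-1)}\right),\qquad
|G|\le C\left(1+|y|^{q-1}+|p|\right),\\
\label{coer}
pF+yG\ge c|p|^{q'}-C(1+|y|+|F|).
\end{gather}
The bound on $F$ follows from $pF\ge L(x,y,F)-L(x,y,0)$ and (L3). The bound on $G$
then follows from $|\nabla L|\le C(1+|y|+|v|)^{q-1}$, which holds for convex functions
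of growth $q$. For \eqref{coer}, convexity gives, for each $z\in\R$,
\[
pF+yG\ge L(x,y,F)+pz-L(x,0,z).
\]
We bound $L(x,y,F)$ from below by the supporting plane at the origin,
use (L3) for $L(x,0,z)$, and maximize over $z$.

\emph{Step 2. A priori bounds.} Let $y_n,p_n$ be Caputo pairs with
$(v_n,u_n)=\tau_n(F,G)(x,y_n,p_n)$, where $0\le\tau_n\le1$, and let $y_n(a)$ be bounded.
Assume that either
\begin{center}
(a) $p_n(b)$ is bounded,\qquad or\qquad (b) $y_n(b)$ is bounded and $\tau_n=1$.
\end{center}
We claim that $R_n=\|y_n\|_\infty+\|p_n\|_\infty^{1/(q-1)}$ is bounded.

Otherwise we may assume that $R_n\to\infty$ and $\tau_n\to\tau$. Divide $y_n,v_n$ by $R_n$,
and $p_n,u_n$ by $R_n^{q-1}$. By \eqref{FG}, along a subsequence, the normalized
$v_n,u_n$ converge weakly$^*$ in $L_\infty$ and the normalized $y_n,p_n$ converge uniformly.
The limit is a nonzero Caputo pair $y,p$ with $y(a)=0$. By \eqref{FG} and \eqref{coer},
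\begin{equation}
\label{limit}
|v|\le C\tau\left(|y|+|p|^{1/(q-1)}\right),\qquad
|u|\le C\tau\left(|y|^{q-1}+|p|\right),\qquad W\ge c\tau|p|^{q'}
\end{equation}
almost everywhere.

Suppose $p(b)=0$. Then $p\equiv0$: if $\tau=0$ because $u=0$, and if $\tau>0$
by \eqref{energy}. Lemma~\ref{lem:volterra} now gives $y\equiv0$, a contradiction.

Hence $p(b)\ne0$, and we are in case (b), with $\tau=1$ and $y(b)=0$. The function $p$
does not vanish identically near $a$. Otherwise \eqref{limit} and
Lemma~\ref{lem:volterra} would give $y=u=0$ near $a$, and Lemma~\ref{lem:anti} would
give $p(b)=0$. Since $W\ge c|p|^{q'}$, Theorem~\ref{thm:sign} applies and yields
$y(b)p(b)>0$. This contradiction proves the claim.

\emph{Step 3. Existence.} Fix $w_0=(p_b,y_a)$. The map
$w\mapsto w_0+\cS[(F,G)(\cdot,y,p)]$ is continuous and compact on $C([a,b];\R^2)$.
By case (a) and Schaefer's fixed point theorem, it has a fixed point. So there is
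a solution with $y(a)=y_a$ and $p(b)=p_b$. It is unique by Theorem~\ref{thm:uniq}.
For bounded data, these solutions $w$ form a relatively compact set, by Step~2.
Together with uniqueness, this shows that $w$, and hence $v=F(x,y,p)$,
depends continuously on the data.

For fixed $y_a$, the map $p_b\mapsto y(b)$ from $\R$ to $\R$ is thus continuous.
It is strictly increasing by Theorem~\ref{thm:uniq}, and proper by case (b).
Therefore it is onto. Continuous dependence on $(y_a,y_b)$ follows from case (b)
and uniqueness, as before.
\end{proof}

\begin{remark}
\label{rem:min}
It is shown in {\rm\cite{LT}} that the $C^1$ extremizers of a $C^2$ Lagrangian satisfy
$p(b)=0$. Under {\rm(L1)--(L3)}, for each $y_a$, this condition holds for exactly one
value of $y_b$. For every other $y_b$, Theorem~\ref{thm:exist} gives a solution
of \eqref{EL} that cannot be obtained as such an extremizer.
\end{remark}

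We turn to initial conditions. Here we need a strict form of Lemma~\ref{lem:chain}
for the matrices
\begin{equation}
\label{ham}
M=\begin{pmatrix}A&-r\\ r&B\end{pmatrix},\qquad
A,B,r\in L_\infty,\quad \operatorname{ess\,inf}A>0,\quad B\ge0 .
\end{equation}

\begin{lemma}
\label{lem:strict}
Let $M$ be as in \eqref{ham} and $\kappa=k$. Let $w^1=(p^1,y^1)$ and $w^2=(p^2,y^2)$
solve \eqref{lin} with $w_0=(1,0)$ and $w_0=(0,1)$, respectively. Then
\[
p^1(a)>0,\qquad y^1(b)>0,\qquad y^2(b)>0,\qquad p^2(a)\le0 .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:chain} gives $y^1(b)\ge0$ and $p^1(a)\ge0$. Its reflection gives
$p^2(a)\le0$ and $y^2(b)\ge0$. These inequalities hold for all accretive matrices.

Suppose that one of $p^1(a)$, $y^1(b)$, $y^2(b)$ is zero, and let $w=(p,y)$ be
the solution concerned. Replace $M$ by $M+\varepsilon N$, where
\[
N=\begin{pmatrix}\sigma&-\rho\\ \rho&0\end{pmatrix},\qquad\sigma,\rho\in L_\infty .
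\]
This matrix is accretive for small $\varepsilon$ of either sign. The quantity in question
has a minimum at $\varepsilon=0$, so its derivative vanishes there. Let $\dot g$ be the
derivative of $g=(v,u)$ at $\varepsilon=0$. Then
\begin{equation}
\label{dot}
\dot g-M\cS\dot g=Nw,\qquad \langle z_0,\dot g\rangle=0 .
\end{equation}
Here $z_0=(0,k(x-a))$ if the quantity is $p^1(a)$, and $z_0=(k(b-x),0)$ otherwise.

Let $d(x)$ be the distance from $x$ to the end point at which $z_0$ is singular.
For $0<\beta\le1$,
\[
\int_a^b|x-s|^{\alpha-1}d(s)^{\beta-1}ds\le C\,d(x)^{\min\{\beta+\alpha/2,\,1\}-1}.
\]
Put $U=-\cS M^{T}$. The estimate shows that $U^jz_0=o(d^{\alpha-1})$ as $d\to0$
for each $j\ge1$, and that $U^nz_0$ is continuous for some $n$.
By Lemma~\ref{lem:solv}, we may define
\[
z=(z_1,z_2)=\sum_{j=0}^{n-1}U^jz_0+(I-U)^{-1}U^nz_0\in L_1 .
\]
Then $z+\cS M^Tz=z_0$ and $z-z_0=o(d^{\alpha-1})$. From \eqref{dot} and skew-symmetry,
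$\langle z,Nw\rangle=\langle z_0,\dot g\rangle=0$. Since $\sigma$ and $\rho$ are arbitrary,
$z_1p=0$ and $z_2p=z_1y$ almost everywhere.

If the quantity is $p^1(a)$, then $z_2\ne0$ near $a$, while $z_2p^2=z_1py=0$.
So $p=0$ near $a$. There $v=-ry$, whence $y=0$ by Lemma~\ref{lem:volterra}, and $u=0$.
Lemma~\ref{lem:anti} gives $p(b)=0$, which is false.

In the other two cases $z_1\neq0$ near $b$. So $p=y=0$, and hence $v=0$, near $b$.
Then $p(b)=0$, and $y(a)=0$ by Lemma~\ref{lem:anti}. This contradicts $w_0\neq0$.
\end{proof}

\begin{theorem}[The initial value problem]
\label{thm:cauchy}
Assume {\rm(L1)}, and let $L$ have continuous second derivatives in $(y,v)$, with $L_{vv}>0$.
\begin{enumerate}
\item[\rm(i)] A solution of \eqref{EL} is determined by the values of $y$ and $\DL y$
at $x=a$. It is also determined by their values at $x=b$.
\item[\rm(ii)] If two distinct solutions satisfy $y_1(a)\ge y_2(a)$ and $p_1(a)\ge p_2(a)$,
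then $y_1(b)>y_2(b)$ and $p_1(b)\ge p_2(b)$.
\item[\rm(iii)] Suppose, in addition, that these second derivatives are bounded and
$\inf L_{vv}>0$. Then a solution exists for all initial values, and
$(y(a),p(a))\mapsto(y(b),p(b))$ is a bi-Lipschitz homeomorphism of $\R^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $y,p$ be the differences of two solutions and of their momenta. Let $(\ell_{ij}(x))$ be the
average of the Hessian of $L$ along the segment that joins the two solutions in the
$(y,v)$ plane. Then $u=\ell_{11}y+\ell_{12}v$ and $p=\ell_{12}y+\ell_{22}v$.
Hence $w=(p,y)$ solves \eqref{lin}, with $\kappa=k$ and a matrix \eqref{ham} given by
\[
A=1/\ell_{22},\qquad r=\ell_{12}/\ell_{22},\qquad B=\ell_{11}-\ell_{12}^2/\ell_{22}\ge0 .
\]
So $w=p(b)w^1+y(a)w^2$, and in particular
\[
p(a)=p(b)\,p^1(a)+y(a)\,p^2(a),\qquad y(b)=p(b)\,y^1(b)+y(a)\,y^2(b).
\]
Statements (i) and (ii) follow from these formulas and the signs in Lemma~\ref{lem:strict}.

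Under the hypotheses of (iii), the coefficients $A,1/A,B,r$ are bounded independently
of the two solutions. We claim that
\begin{equation}
\label{bilip}
\|w\|_\infty\le C\min\left\{|y(a)|+|p(a)|,\ |y(b)|+|p(b)|,\ |y(a)|+|p(b)|\right\}.
\end{equation}
Otherwise there are solutions $w_n$ of such linear systems, with $\|w_n\|_\infty=1$,
for which the minimum tends to zero. Along a subsequence, the matrices converge weakly$^*$
to a matrix \eqref{ham}, and $w_n$ converges uniformly to a nonzero solution of the
limit system. For this solution the minimum is zero, contrary to Lemma~\ref{lem:strict}.

Now (L2) and (L3) hold, with $q=2$. By Theorem~\ref{thm:exist}, the solutions are
parametrized by $(y(a),p(b))\in\R^2$. By \eqref{bilip}, for fixed $y(a)$ the map
$p(b)\mapsto p(a)$ is bi-Lipschitz on $\R$, hence onto. The same is true of
$y(a)\mapsto y(b)$ for fixed $p(b)$. Thus all initial and all terminal values
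are attained, and \eqref{bilip} completes the proof.
\end{proof}


\section{The Role of the Hypotheses}
\label{sec:5}

For $\alpha=1$, Dirichlet uniqueness holds for convex systems of any size,
initial-value uniqueness needs no convexity, and scalar convex problems obey
a comparison principle. We now show that each of these facts fails for every
$0<\alpha<1$ and on every interval.

\begin{theorem}[Two unknowns]
\label{thm:system}
There is a Lagrangian $L(x,y,v)$, with $y,v\in\R^2$, that is a positive definite
quadratic form in $(y,v)$ with coefficients continuous in $[a,b]$, and for which
\eqref{EL} has a nonzero solution with $y(a)=y(b)=0$. For some $y_b\in\R^2$,
it has no solution with $y(a)=0$ and $y(b)=y_b$.
\end{theorem}

\begin{proof}
In this proof, subscripts denote components. Choose a continuous $v_2$ with
\[
\int_a^b(b-x)^{\alpha-1}v_2\,dx=0,\qquad\int_a^b(b-x)^{2\alpha-1}v_2\,dx=1 .
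\]
Put $y_2=J_+v_2$, $u_2=1$, $p_2=-J_-1=-(b-x)^\alpha/\Gamma(1+\alpha)$ and $W_2=p_2v_2+y_2u_2$.
By the semigroup law for fractional integrals,
\[
J_+W_2(b)=\frac1{\Gamma(2\alpha)}-\frac1{\Gamma(\alpha)\Gamma(1+\alpha)} .
\]
This number is positive, because $\Gamma(1+2\alpha)/\Gamma(1+\alpha)^2$ is strictly
increasing in $\alpha$ and equals $2$ at $\alpha=1$. So there is a constant $\gamma>0$
such that $v_1=\gamma-W_2$ satisfies $J_+v_1(b)=0$. Put $y_1=J_+v_1$, $p_1=1$ and $u_1=0$.
Both $y_1$ and $y_2$ vanish at $a$ and at $b$.

The vectors $\xi=(y_1,y_2,v_1,v_2)$ and $\zeta=(u_1,u_2,p_1,p_2)$ satisfy
$\xi\cdot\zeta\equiv\gamma$. Hence
\[
N(x)=\frac{\zeta\zeta^T}{\gamma}+I-\frac{\xi\xi^T}{|\xi|^2}
\]
is continuous, symmetric and positive definite, and $N\xi=\zeta$. Thus $(y_1,y_2)$
solves \eqref{EL} for the quadratic Lagrangian with Hessian $N$.

By \eqref{energy}, summed over the components, a solution with $y(a)=0$ is determined
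by $p(b)$. These solutions therefore form a space of dimension at most two.
The linear map $y\mapsto y(b)\in\R^2$ has a nonzero kernel on it, so it is not onto.
\end{proof}

\begin{theorem}[Loss of determinism]
\label{thm:nondet}
There is a nonnegative $\omega\in C_c^\infty(]a,b[)$ such that, for the scalar oscillator
$L=\frac12v^2-\frac12\omega(x)y^2$, equation \eqref{EL} has a nonzero solution with
$y(a)=0$ and $\DL y(a)=0$.
\end{theorem}

\begin{proof}
Fix $t\in\,]a,b[$. Let $u\ge0$ be smooth, with integral $1$ and support in
$[t,t+\varepsilon]\subset\,]a,b[$. The function $J_-u$ is smooth, and strictly increasing
in $[a,t]$. Put $p=J_-u(a)-J_-u$ and $y=J_+p$. Then $p(a)=0$, $p\le0$ in $[a,t]$,
and $p\le k(t-a)$ everywhere. In the middle third of $[a,t]$ we have $p\le-c$, uniformly
for small $\varepsilon$. Consequently $y\le-c+C\varepsilon^\alpha<0$ in
$[t,t+\varepsilon]$ when $\varepsilon$ is small. Since $y$ is smooth in $]a,b]$,
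we can take $\omega=-u/y$ on the support of $u$, and $\omega=0$ elsewhere.
\end{proof}

\begin{theorem}[Crossing of solutions]
\label{thm:cross}
There are smooth functions $A>0$ and $B\ge0$ such that, for the scalar convex Lagrangian
\begin{equation}
\label{quad}
L=\frac{v^2}{2A(x)}+\frac{B(x)}2y^2,
\end{equation}
equation \eqref{EL} has a solution with $y(a)=0$ and $y(b)>0$ that takes negative values.
\end{theorem}

\begin{proof}
Fix $t$ and $u$ as in the last proof, and $a<s_1<s_2<t$. The function
$p=J_-u(s_1)-J_-u$ is positive in $[a,s_1[$ and at $b$, and negative in $]s_1,t]$.
Let $A=1+A_1+A_2$, with smooth $A_1,A_2\ge0$, and let $y=J_+(Ap)$.
First choose $A_1$, supported in $]a,s_1[$, so large that $J_+((1+A_1)p)\ge2$ on the
support of $u$. Then let $A_2$ have a fixed small integral, and be supported in a short
interval that ends at $s_2$. The smallness gives $y\ge1$ on the support of $u$.
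Since $k$ is unbounded, $y(s_2)<0$ when the interval is short enough.
Take $B=u/y$ on the support of $u$, and $B=0$ elsewhere. Then $y$ is a solution,
and $y(b)>0$ by Theorem~\ref{thm:uniq}.
\end{proof}

Lemma~\ref{lem:chain} used only the representation \eqref{k} of the kernel as a positive
mixture of nonincreasing exponentials. Our last theorem shows that such a representation
is necessary. For a general kernel $\kappa$, the analogue of \eqref{EL} for the Lagrangian
\eqref{quad} is the system \eqref{lin} with $M=\operatorname{diag}(A,B)$.

\begin{theorem}[Necessity of complete monotonicity]
\label{thm:cm}
Let $\kappa$ be positive, integrable and real analytic in $]0,b-a[$. Suppose that,
for all continuous $A>0$ and $B\ge0$, system \eqref{lin} with $M=\operatorname{diag}(A,B)$
has no nonzero solution with $y(a)=y(b)=0$, and none with $y(a)=p(a)=0$. Then
$\kappa(t)=\int e^{-\lambda t}\,dm(\lambda)$ for a positive measure $m$ on $[0,\infty[$.
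\end{theorem}

\begin{proof}
Consider the solution with $y(a)=0$ and $p(b)=1$. For $B=0$ it has $y(b)>0$ and $p(a)=1$.
By Lemma~\ref{lem:solv}, connectedness and the hypothesis, $y(b)$ and $p(a)$ are positive
for all $A>0$ and $B\ge0$. By continuity they are nonnegative for all continuous $A,B\ge0$.

\emph{Step 1. Point masses.} Take $t_1<\dots<t_{n+1}$ and $s_1<\dots<s_{n+1}$ in
$]0,(b-a)/2[$. Let $K$ be the $n\times(n+1)$ matrix $(\kappa(t_i+s_j))$, and let
$\mathbf 1=(1,\dots,1)$. Fix $\mu>0$ and $x_0\in\,]a+s_{n+1},b-t_n[$. Let $A$ concentrate
to unit masses at the points $x_0-s_j$, and $B$ to masses $\mu$ at the points $x_0+t_i$, $i\le n$.

Identity \eqref{energy} holds for every kernel, and here it reads
$\int(Ap^2+By^2)=\int Ap$. So $Ap$ and $By$ are bounded in $L_1$. Along a subsequence
they tend to point masses, with vectors of weights $\mathbf v$ and $\mathbf u$.
The two supports are separated, so $p$ converges uniformly near the first and $y$ near
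the second. In the limit, $\mathbf v=\mathbf 1-K^T\mathbf u$ and $\mathbf u=\mu K\mathbf v$.
Thus $\mathbf v=(I+\mu K^TK)^{-1}\mathbf 1$, independently of $x_0$.

We use $y(b)\ge0$ with $x_0=b-t_{n+1}$, and $p(a)\ge0$ with $x_0\downarrow a+s_{n+1}$. This gives
\begin{equation}
\label{two}
\sum_j\kappa(t_{n+1}+s_j)\mathbf v_j\ge0,\qquad\mathbf v_{n+1}\ge0 .
\end{equation}
Letting $\mu\to\infty$, we see that \eqref{two} also holds for the orthogonal projection
of $\mathbf 1$ onto $\ker K$.

\emph{Step 2. Determinants.} Let $H_n=\det(\kappa(t_i+s_j))_{i,j\le n}$, and let $E_n$ be
the determinant of $K$ with the last row $\mathbf 1$ appended. If $H_n\neq0$, then $\ker K$
is spanned by the vector $\gamma$ of cofactors of that row, and the projection is
$E_n\gamma/|\gamma|^2$. So \eqref{two} becomes
\begin{equation}
\label{dets}
E_nH_{n+1}\ge0\quad\text{and}\quad E_nH_n\ge0\qquad\text{wherever }H_n\ne0 .
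\end{equation}
Each determinant is analytic on a connected set of ordered points. It is therefore
either identically zero or nonzero on a dense open set.

We prove by induction that all $H_n$ and $E_n$ are nonnegative. We have $H_1>0$.
Assume $H_n\ge0$. If $H_n\equiv0$, then $E_n\equiv H_{n+1}\equiv0$, by expansion along the
last row. Otherwise \eqref{dets} gives $E_n\ge0$, and also $H_{n+1}\ge0$ unless $E_n\equiv0$.
Finally, $E_n\equiv0$ implies $H_{n+1}\equiv0$. Indeed, at a point with $H_{n+1}\ne0$ the
rows of that determinant would form a basis in which, by Cramer's rule,
all coordinates of $\mathbf 1$ vanish.

In particular, the matrices $(\kappa(t_i+t_j))$ are positive semidefinite.
By Widder's theorem \cite{Widder}, a continuous function with this property has the form
$\kappa(t)=\int_\R e^{-\lambda t}\,dm(\lambda)$ in $]0,b-a[$, with $m\ge0$.

\emph{Step 3. The support of $m$.} Fix $t\in\,]0,b-a[$. Let $d\nu=e^{-\lambda t}dm$,
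and let $\nu_j$ be its moments. Divide $E_n$ by the Vandermonde determinants of
$t_1,\dots,t_n$ and of $s_1,\dots,s_{n+1}$, and let all the points tend to $t/2$. We obtain
\[
0\le(-1)^n\det\left(\kappa^{(i+j+1)}(t)\right)_{0\le i,j<n}=\det(\nu_{i+j+1})_{0\le i,j<n}.
\]
Let $n$ not exceed the number of points in the support of $\nu$. The quotient of the last
determinant by $\det(\nu_{i+j})_{0\le i,j<n}>0$ is the product of the zeros of the $n$th
orthogonal polynomial of $\nu$. These zeros are all nonnegative, by induction on $n$:
strict interlacing makes all but the smallest positive, and their product is nonnegative.

Thus the Gauss quadrature measures of $\nu$ \cite{Szego} are carried by $[0,\infty[$.
If $\nu$ has finite support, then the last of them is $\nu$. Otherwise they converge weakly
to $\nu$, because $\nu$ has exponential moments and so is determined by its moments.
In both cases $m$ is carried by $[0,\infty[$.
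\end{proof}


\section{Conclusion}
\label{sec:6}

We proved a sign rule for one left and one right Caputo derivative, which takes the
place of the Leibniz formula in uniqueness arguments (Theorem~\ref{thm:sign}).
For scalar convex Lagrangians it justifies the use of regular data with the equation
of Lazo and Torres. Dirichlet data determine the solution under a mild nondegeneracy
condition (Theorem~\ref{thm:uniq}), and the problem is well posed if the Lagrangian also has
standard growth (Theorem~\ref{thm:exist}). Initial data determine the solution if $L$ is $C^2$
in $(y,v)$ and $L_{vv}>0$ (Theorem~\ref{thm:cauchy}). These properties do not follow from
the mere absence of Riemann--Liouville derivatives: they depend on the dimension,
on convexity and on the kernel (Theorems~\ref{thm:system}, \ref{thm:nondet} and \ref{thm:cm}).
We have not decided whether the Dirichlet problem is always solvable when the potential
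grows faster than the kinetic term, as for $L=v^2+y^4$. For such Lagrangians our
results give uniqueness only.


\end{document}
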